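# The last iterate of the proximal augmented Lagrangian method with indefinite proximal regularization: worst-case rates and the number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal augmented Lagrangian method with indefinite proximal regularization (PALM-IPR) has an ergodic $\mathcal O(1/t)$ rate for the augmented Lagrangian gap at an optimal multiplier. We ask how much of this rate survives without averaging. The parameters are fixed in the known convergence range, with relaxation factor in $(0,2)$. For each $t$, the worst case is taken over convex problems and starting points at bounded distance from a KKT point. Without a restriction on the number of constraints, the worst-case gap of the last iterate is $\Theta(t^{-1/2})$. With two constraints it is already $\Omega(t^{-3/4})$. With $m$ constraints and any number of variables, however, the optimal exponent exceeds $1/2$. The excess is at least $(3m+1)^{-(2m+1)}/48$ and, for $m\ge2$, at most $\min\{1/(2m),2^{-m/20}\}$.

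**Keywords.** Proximal augmented Lagrangian method; convex programming; last iterate; lower bound.

**AMS Subject Classification:** 90C25, 90C60

## 1 Introduction

Consider the convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal R^n\},\tag{1}$$

with $A\in\mathcal R^{m\times n}$ and $b\in\mathcal R^m$, under two standing assumptions.

**Assumption 1.1.** The function $\theta:\mathcal R^n\to(-\infty,+\infty]$ is proper, closed and convex.

**Assumption 1.2.** There is a KKT point $(x^*,\lambda^*)$, that is, $A^\top\lambda^*\in\partial\theta(x^*)$ and $Ax^*=b$.

Write $|\cdot|$ for the Euclidean norm. With the possibly indefinite matrix $G=rI-\beta A^\top A$, PALM-IPR is the iteration

$$\begin{cases}x^{k+1}=\operatorname{argmin}_x\big\{\theta(x)+\frac\beta2|Ax-b-\lambda^k/\beta|^2+\frac12(x-x^k)^\top G(x-x^k)\big\},\\ \lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b).\end{cases}\tag{2}$$

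**Assumption 1.3.** The numbers $\beta,r,\Lambda>0$ and $\gamma\in(0,2)$ are fixed, $\|A\|_2\le\Lambda$, and $r>(2+\gamma)\beta\Lambda^2/4$.

Zhou [11] proved convergence of (2) on a subset of this range, together with an $\mathcal O(1/t)$ bound for the average of $t$ iterates. The bound is stated for the criterion of Lin, Liu and Li [9],

$$E(x)=\theta(x)-\theta(x^*)-(x-x^*)^\top A^\top\lambda^*+\frac c2|Ax-b|^2,\qquad c>0.\tag{3}$$

For $\gamma\in(0,2)$, the threshold in Assumption 1.3 is known to be optimal; see He, Ma and Yuan [7] and also [1]. We ask whether the averaging can be removed.

For related splitting methods, last-iterate residuals and objective errors are $\mathcal O(t^{-1/2})$ [4, 8]. Slowly rotating examples show that the exponent $1/2$ is optimal for residuals, objective errors and gaps maximized over a ball [4, 5, 6]. An obstruction for ergodic KKT residuals is given in [2], and lower bounds of order $1/t$ for general first-order methods are given in [10]. These results leave (3) undecided, because its multiplier is fixed and its residual is squared. For example, the last iterate satisfies $E(x^t)=\mathcal O(1/t)$ whenever $\theta$ is affine.

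We know of no earlier lower bound for $E(x^t)$ of larger order than $1/t$. Let $W_m(t)$ be the worst value of $E(x^t)$ with at most $m$ constraints (Definition 2.1). We prove the following.

* $W_m(t)=\Theta(t^{-1/2})$ once $m$ exceeds a constant multiple of $\log(t+1)$.
* For fixed $m\ge2$, $W_m(t)=\Omega\big(t^{-1/2-\min\{1/(2m),\,2^{-m/20}\}}\big)$.
* For fixed $m\ge1$, $W_m(t)=\mathcal O\big(t^{-1/2-(3m+1)^{-(2m+1)}/48}\big)$, with no restriction on $n$.

Thus the optimal exponent approaches $1/2$ at least exponentially fast in $m$, but never reaches it. The hard instances depend on $t$. Their building block is the slow rotation of [4, 5, 6]. The upper bound is inspired by the fact that contraction semigroups act isometrically on their limit sets [3].

## 2 Preliminaries

Move the KKT point to the origin and subtract from $\theta$ the affine function appearing in (3). Then replace $x,\lambda,A,c$ by $\sqrt r\,x$, $\lambda/\sqrt\beta$, $\sqrt{\beta/r}\,A$, $c/\beta$. Define $a>0$ by $4a^2=\beta\Lambda^2/r$. We obtain

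$$\theta\ge0=\theta(0),\qquad \|A\|_2^2\le4a^2<\frac4{2+\gamma},\qquad E(x)=\theta(x)+\frac c2|Ax|^2,$$

and (2) becomes

$$x^{k+1}+g^{k+1}=x^k+A^\top(\lambda^k-Ax^k),\qquad\lambda^{k+1}=\lambda^k-\gamma Ax^{k+1},\tag{4}$$

with $g^{k+1}\in\partial\theta(x^{k+1})$. For $w=(x,\lambda)$ put

$$\|w\|^2=|x|^2-\frac\gamma2|Ax|^2+\frac1\gamma|\lambda|^2.$$

This norm is equivalent to the Euclidean norm, uniformly in $A$, and $\langle\cdot,\cdot\rangle$ denotes its inner product. Unless stated otherwise, constants depend only on $a,\gamma,c$.

**Definition 2.1.** $W_m(t)$ is the supremum of $E(x^t)$ over all normalized problems with at most $m$ constraints and any $n$, and all starting points with $\|w^0\|\le1$.

The next estimate is a convenient form of the standard convergence analysis; compare [7].

**Proposition 2.1.** There is $c_0>0$ such that all sequences satisfying the linear equations (4) obey

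$$\|w^k\|^2-\|w^{k+1}\|^2\ge2(g^{k+1})^\top x^{k+1}+c_0\big(\|w^k-w^{k+1}\|^2+|Ax^{k+1}|^2\big).\tag{5}$$

**Proof.** Substituting (4), we find that $\|w^k\|^2-\|w^{k+1}\|^2-2(g^{k+1})^\top x^{k+1}$ equals

$$|x^k-x^{k+1}|^2-\frac{2+\gamma}4|A(x^k-x^{k+1})|^2+\frac{2-\gamma}4|A(x^k+x^{k+1})|^2.$$

This dominates a positive multiple of $|x^k-x^{k+1}|^2+|A(x^k+x^{k+1})|^2$. The latter controls $|Ax^{k+1}|^2=|\lambda^k-\lambda^{k+1}|^2/\gamma^2$. ∎

For a sequence generated by PALM-IPR, define

$$F^j=w^j-w^{j+1},\qquad\ell_p(j)=\|w^j-w^{j+p}\|,$$

$$e(i,j)=|(g^i)^\top x^j|+\|w^i-w^j\|^2-\|w^{i+1}-w^{j+1}\|^2\qquad(i,j\ge1).$$

**Proposition 2.2.** If $\|w^0\|\le1$, then:

(a) $\|w^j\|$ and $\ell_p(j)$ are nonincreasing in $j$;

(b) $\|F^j\|^2+\sum_{i\ge j}\|F^i-F^{i+1}\|^2\le C/(j+1)$;

(c) $E(x^{j+1})\le C(\|w^j\|^2-\|w^{j+1}\|^2)\le2C\langle F^j,w^j\rangle$;

(d) $\sum_je(j,j+p)\le7$ for every integer $p$.

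**Proof.** Put $s_j=(g^j)^\top x^j\ge\theta(x^j)\ge0$ and $s_{ij}=(g^i-g^j)^\top(x^i-x^j)\ge0$. Applying (5) to $w^j$ and to $w^j-w^{j+p}$ gives (a) and (c). It also gives $c_0\sum_j\|F^j\|^2\le1$ and $c_0\sum_{i\ge j}\|F^i-F^{i+1}\|^2\le\|F^j\|^2$. Since $\|F^j\|$ is nonincreasing, (b) follows.

Convexity gives $(g^i)^\top x^j\le s_i+s_j$. Also $(g^i)^\top x^j+(g^j)^\top x^i=s_i+s_j-s_{ij}$, so $|(g^i)^\top x^j|\le s_i+s_j+s_{ij}$. By (5), $\sum_js_j\le1/2$ and $\sum_js_{j,j+p}\le2$. The remaining part of $e$ telescopes to at most $4$. ∎

By (a), restarting at a later iterate shows that $W_m(t)$ is nonincreasing in $t$. Summing (c) recovers the ergodic $\mathcal O(1/t)$ rate, while (b) and (c) give

$$W_m(t)\le Ct^{-1/2}\qquad\text{for all }m,t\ge1.\tag{6}$$

## 3 PALM-IPR and its lower bounds

All our examples have the form

$$x=(y,z)\in\mathcal R^m\times\mathcal R^m,\qquad A=[\,aI,\ \operatorname{diag}(d_1,\dots,d_m)\,],\qquad\theta(y,z)=\psi^*(y).\tag{7}$$

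Here $0<d_i\le a$, and $\psi^*$ is the conjugate of a closed convex function with $\psi\ge0=\psi(0)$. These are normalized problems, and $g^k=(\xi^k,0)$ with $y^k\in\partial\psi(\xi^k)$. The linear equations (4) split into $m$ scalar systems

$$\begin{aligned}\xi^{k+1}+y^{k+1}&=y^k+a(\lambda^k-ay^k-dz^k),\\ z^{k+1}&=z^k+d(\lambda^k-ay^k-dz^k),\\ \lambda^{k+1}&=\lambda^k-\gamma(ay^{k+1}+dz^{k+1}).\end{aligned}\tag{8}$$

We call (8) an *oscillator* with input $y$ and output $\xi$. Put $\kappa=\gamma a^2/2$.

**Lemma 3.1.** For every sufficiently small frequency $\omega>0$ there are $d=\Theta(\omega)$ and $\zeta=|\zeta|e^{\mathrm i\omega}$, with $1-C\omega^2\le|\zeta|\le1$, having the following property. For each $Z\in\mathbb C$ there is an initial state of norm $\mathcal O(|Z|)$, with $y^0=0$, such that every input gives

$$\xi^k=\operatorname{Re}(Z\zeta^k)-2\kappa\sum_{1\le j<k}\operatorname{Re}(\zeta^{k-j})y^j+\mathcal O\Big(\max_{j\le k}|y^j|+\omega\sum_{j\le k}|y^j|\Big).\tag{9}$$

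**Proof.** For $X^k=(\lambda^k,\sqrt\gamma z^k)$, (8) reads

$$X^{k+1}=BX^k-(\gamma ay^{k+1},0)+\mathcal O(d|y^k|),\qquad B=\begin{pmatrix}1-\gamma d^2&-\sqrt\gamma d(1-d^2)\\ \sqrt\gamma d&1-d^2\end{pmatrix}.$$

Identify $\mathcal R^2$ with $\mathbb C$. The matrix $(B-I)/(\sqrt\gamma d)$ is multiplication by $\mathrm i$, up to $\mathcal O(d)$. Hence a change of basis $I+\mathcal O(d)$ turns $B$ into multiplication by a number $\zeta$ with $|\zeta|^2=\det B=1-d^2$ and $\arg\zeta=\sqrt\gamma d+\mathcal O(d^2)$. By continuity we can choose $d$ with $\arg\zeta=\omega$.

In the new complex coordinate $Y$,

$$Y^{k+1}=\zeta Y^k-\gamma ay^{k+1}+\mathcal O(d|y^k|+d|y^{k+1}|),$$

$$\xi^{k+1}=a\operatorname{Re}(\chi Y^k)+\mathcal O(|y^k|+|y^{k+1}|),$$

where $\chi=1+\mathcal O(d)$. Take $Y^0=Z\zeta/(a\chi)$ and solve the recursion. ∎

With zero input, (9) is exact. We call an oscillator *tuned to $t$* if $Z=\zeta^{-t}$. Its unforced output at time $t-s$ is then $|\zeta|^{-s}\cos\omega s$.

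The next lemma converts a rapid rise of the output to a new maximum into a large gap.

**Lemma 3.2.** Consider a run on (7) with finite-valued $\psi$ and $\|w^0\|\le D$. Let $\Phi^k=\eta^\top\xi^k$, where $\eta\in\mathcal R^m$. Suppose that $0<\Delta<\Phi^t$, $1\le s_*\le t/2$, and

$$\Phi^t-\Phi^{t-s}\ge\Delta\qquad\text{for all integers }s\in[s_*,t).$$

Then

$$W_m(\lfloor t/2\rfloor)\ge\frac{(\Phi^t-\Delta)\Delta}{2s_*|\eta|^2D^2}.$$

**Proof.** Let $M_k=\max\{\Phi^t-\Delta,\Phi^1,\dots,\Phi^k\}$. This equals $\Phi^t-\Delta$ for $k\le t-s_*$, and $M_t\ge\Phi^t$. So some $k\in(t-s_*,t]$ has $\Phi^k-M_{k-1}\ge\Delta/(2s_*)$. Put $M=M_{k-1}>0$ and add to $\psi$ the indicator of $\{\xi:\eta^\top\xi\le M\}$.

In (8), $\xi^{j+1}$ is the proximal point of $\psi$ at the right side of the first equation. Since $\xi^1,\dots,\xi^{k-1}$ satisfy the new inequality, the first $k-1$ iterations are unchanged. The new pair $(\xi',y')$ at step $k$ satisfies

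$$\xi'+y'=\xi^k+y^k,\qquad y'-\sigma\eta\in\partial\psi(\xi'),\qquad\sigma\ge0,\qquad\sigma(\eta^\top\xi'-M)=0.$$

Nonexpansiveness of $\operatorname{prox}_\psi$ gives $|\xi^k-\xi'|\le\sigma|\eta|$, and therefore $\Phi^k-M\le\sigma|\eta|^2$. The new objective value at step $k$ is

$$y'^\top\xi'-\psi(\xi')=\sigma M+\psi^*(y'-\sigma\eta)\ge\sigma M.$$

Replacing $\theta$ by $D^{-2}\theta(D\,\cdot)$ and $w^0$ by $w^0/D$ divides this value by $D^2$. Finally, $k>t/2$ and $W_m$ is nonincreasing. ∎

**Lemma 3.3.** Let $0<\omega_1<\dots<\omega_{p+1}$, and let $b_i(\omega_i/\omega_{i+1})^2\ge R>0$ for $i\le p$. Then

$$\sum_{i=1}^pb_i(1-\cos\omega_is)\ge2R\qquad\text{for }\pi/\omega_{p+1}\le s\le\pi/\omega_1.$$

**Proof.** Choose $i$ with $\pi/\omega_{i+1}\le s\le\pi/\omega_i$, and use $1-\cos\varphi\ge2\varphi^2/\pi^2$ on $[0,\pi]$. ∎

**Theorem 3.1.** Under Assumptions 1.1–1.3, the following hold for all $t\ge1$.

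(i) There are $C,c_1>0$ such that $W_m(t)\ge c_1t^{-1/2}$ whenever $m\ge C\log(t+1)$.

(ii) For each $m\ge2$ there is $c_m>0$ such that $W_m(t)\ge c_mt^{-1/2-1/(2m)}$.

**Proof.** By monotonicity we may assume that $t$ is large. Take $\psi=0$, so that all inputs vanish.

(i) Let $\nu$ be a small constant multiple of $t^{-1/2}$, so that $|\zeta|^{-t}\le1.1$ for all frequencies up to $\nu$. Draw $m=\lceil33\log t\rceil$ independent uniform frequencies $\omega_i\in(0,\nu]$. For $s\ge4/\nu$, the mean of $\cos\omega_is$ is at most $1/4$. By Hoeffding's inequality, $m^{-1}\sum_i\cos\omega_is>1/2$ has probability at most $e^{-m/32}<1/t$. Fix frequencies for which this occurs at no integer $s\in[4/\nu,t)$.

Take $Z_i=\zeta_i^{-t}/\sqrt m$ and $\eta=(1,\dots,1)/\sqrt m$. Then $\|w^0\|=\mathcal O(1)$, $\Phi^t=1$, and $\Phi^{t-s}\le0.6$ for these $s$. Apply Lemma 3.2 with $\Delta=0.4$ and $s_*=4/\nu$.

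(ii) Put $q=t^{1/(2m)}$ and $\omega_i=q^{i+1}/t$. Use $m-1$ oscillators tuned to $t$, with frequencies $\omega_1,\dots,\omega_{m-1}=t^{-1/2}$. For them, $|\zeta|^{-s}\le1+Cs/t$ when $s\le t$. Give the last oscillator frequency $1/t$ and $Z=-\mathrm i\zeta^{-t}$. Its output at time $t-s$ is $-|\zeta|^{-s}\sin(s/t)\le-s/(2t)$.

With $\eta=(1,\dots,1,2Cm+2)$ we get $\Phi^t=m-1$ and

$$\Phi^t-\Phi^{t-s}\ge\frac st+\sum_{i=1}^{m-1}(1-\cos\omega_is).$$

The first term is at least $2q^{-2}$ for $s\ge\pi/\omega_1$. By Lemma 3.3, the sum is at least $2q^{-2}$ for $\pi/\omega_m\le s\le\pi/\omega_1$. Lemma 3.2 gives a bound of order $q^{-2}\omega_m=t^{-1/2-1/(2m)}$. ∎

**Remark 3.1.** In these examples, $\theta(y,z)=M\sigma$ if $y=\sigma\eta$ with $\sigma\ge0$, and $\theta=+\infty$ otherwise. They are linear programs with closed-form proximal maps, and the singular values of $A$ lie in $[a,\sqrt2a]$.

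Higher frequencies would give a steeper rise, but they are damped out long before time $t$. We overcome this by exciting them shortly before $t$. Slow oscillators act as clocks, and each clock starts a transfer of amplitude from one frequency to a higher one.

Fix $L\ge1$. Until the end of this section, constants may depend on $L$. For a large integer $K$, put

$$N=2^L,\qquad J=2L,\qquad\delta=K^{-N},\qquad t=\delta^{-64}.$$

Let $e_l=2^l$ for $0\le l\le L$, and $e_l=3N-2^{J+1-l}$ for $L\le l\le J+1$. Then $e_l<e_{l+1}\le2e_l$. Define

$$R_l=K^{-e_l},\qquad\omega_l=K^{e_l-1}t^{-1/2},\qquad h_l=K^{e_{l+1}-e_l},\qquad P_l=256tR_l^4.$$

The integer $h_l$ equals both $R_l/R_{l+1}$ and $\omega_{l+1}/\omega_l$, and

$$R_l\ge\delta^3,\qquad P_l\ge\delta^{-52},\qquad\delta^{32}\le\omega_l\le\delta^{29},\qquad\omega_{l+1}^2P_l\le256K^{-2}.\tag{10}$$

We use $20L+66$ oscillators, grouped as follows.

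* *Carrier $l$*, for $0\le l\le J$, consists of two oscillators of frequency $\omega_l$ and eigenvalue $\zeta_l$. Their outputs form a complex number $u_l$. Its unforced value is $v_l^0|\zeta_l|^ke^{\mathrm i\omega_l(k-t)}$, where $v_0^0=R_0/4$ and $v_l^0=0$ for $l\ge1$.
* *Clock $l$*, for $0\le l<J$, consists of eight oscillators tuned to $t$. Their frequencies are $\pi q_l^i/t$, $0\le i\le7$, with $q_l=R_l^{-1/2}/2$. The sum of their outputs is $S_l$.
* The *final clock* consists of 64 oscillators tuned to $t$, with frequencies $\pi q^i/t$, $0\le i\le63$, where $q=\delta^{-1/2}(\pi K)^{-1/63}$. Its highest frequency is $\nu=K^{-1}\delta^{1/2}t^{-1/2}$. The sum of its outputs is $S_*$.

By Lemma 3.1, $\|w^0\|=\mathcal O(1)$. For $0\le l<J$, define a convex function of $\xi$ by

$$\Gamma_l=S_l-8+4R_l+\max_\varphi\operatorname{Re}\big(u_le^{-\mathrm i\varphi}-h_l^{-1}u_{l+1}e^{-\mathrm ih_l\varphi}\big).\tag{11}$$

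With $\varepsilon_l=300^{-l}\varepsilon_0$ and a small constant $\varepsilon_0>0$, set

$$\psi_0=\sum_{l=0}^{J-1}\frac{\varepsilon_l}{2P_l}(\Gamma_l)_+^2,\qquad\psi^*(y)=\psi_0^*(y)+\frac{\sqrt t}2|y|^2.\tag{12}$$

Thus $\psi$ is a Moreau envelope of $\psi_0$. It is finite, nonnegative and zero at the origin.

We first construct an approximate trajectory. Put $f_{-1}^k=f_J^k=0$ and $h_{-1}=1$, and define recursively, for $1\le k\le t$,

$$\begin{aligned}\hat S_l^k&=\sum_{\zeta\text{ in clock }l}\Big[\operatorname{Re}\zeta^{k-t}-2\kappa\sum_{1\le j<k}\operatorname{Re}(\zeta^{k-j})f_l^j\Big],\\ v_l^k&=|\zeta_l|^kv_l^0+\kappa\sum_{1\le j<k}|\zeta_l|^{k-j}\big(f_{l-1}^j/h_{l-1}-f_l^j\big),\\ f_l^k&=\frac{\varepsilon_l}{P_l}\big(\hat S_l^k-8+4R_l+v_l^k-v_{l+1}^k/h_l\big)_+\qquad(0\le l<J).\end{aligned}\tag{13}$$

Let $\hat\xi^k$ consist of the bracketed terms on the clocks, the values $v_l^ke^{\mathrm i\omega_l(k-t)}$ on the carriers, and the unforced outputs on the final clock. Let $\hat y^k$ equal $f_l^k$ on each oscillator of clock $l$, $(f_l^k-f_{l-1}^k/h_{l-1})e^{\mathrm i\omega_l(k-t)}$ on carrier $l$, and zero on the final clock.

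**Lemma 3.4.** If $\varepsilon_0$ is small and $K$ is large, then for $1\le k\le t$:

(a) For $0\le l<J$, we have $f_l^k\le6\varepsilon_lR_l/P_l$. Moreover, $f_l^k=0$ if $t-k\ge P_l$, and $f_l^k\ge\varepsilon_lR_l/P_l$ if $t-k\le P_l/7$.

(b) For $0\le l\le J$, we have $0\le v_l^k\le R_l/2$. Moreover, $v_l^k\ge7\kappa\varepsilon_lR_l$ if $t-k\le P_l$.

(c) $\hat y^k\in\partial\psi_0(\hat\xi^k)$.

**Proof.** (a) Put $s=t-k$ and

$$T_l(s)=4R_l-\sum_{i=0}^7\big(1-\cos(\pi q_l^is/t)\big)\le4R_l.$$

Since $P_l=tq_l^{-8}$, Lemma 3.3 gives $T_l(s)\le-4R_l$ for $s\ge P_l$. The inequality $1-\cos\varphi\le\varphi^2/2$ gives $T_l(s)\ge3R_l$ for $s\le P_l/7$.

Assume (a) at all times before $k$. Then $\sum_{j<k}f_l^j\le7\varepsilon_lR_l$. For small $\varepsilon_0$, it follows that $|v_l^k|\le R_l/2$ for all $l$, and that the inputs change $\hat S_l^k$ by at most $R_l/4$. The factors $|\zeta|^{-s}$ change it by $\mathcal O(R_l^{-7}/t)=o(R_l)$. Hence the expression inside $(\cdot)_+$ in (13) is within $2R_l$ of $T_l(s)$. This proves (a) at time $k$.

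(b) The upper bound was just shown. For $t-k>P_l$, no negative term has entered $v_l^k$.

Let $t-k\le P_l$ and $l\ge1$. Since $P_l\le K^{-4}P_{l-1}$, the lower bound on $f_{l-1}^j$ holds for at least $P_{l-1}/8$ indices $j<k$. For these indices, $|\zeta_l|^{k-j}\ge1/2$ by (10). Thus

$$v_l^k\ge\kappa R_l(\varepsilon_{l-1}/16-7\varepsilon_l)\ge7\kappa\varepsilon_lR_l.$$

For $l=0$, use instead that $|\zeta_0|^t$ is bounded below by a positive constant, and take $\varepsilon_0$ small.

(c) By (13), (a) and (b),

$$0\le h_lv_{l+1}^k\le\kappa\sum_{j<k}f_l^j\le v_l^k.$$

For a positive integer $h$, we have $1-\cos h\chi\le h^2(1-\cos\chi)$. Consequently, $v_l^k\cos\chi-h_l^{-1}v_{l+1}^k\cos h_l\chi$ is largest at $\chi=0$. At $\hat\xi^k$, the maximum in (11) is therefore attained at $\varphi=\omega_l(k-t)$ and equals $v_l^k-v_{l+1}^k/h_l$. The gradient of this active piece is a subgradient of $\Gamma_l$. Multiplying it by $f_l^k=(\varepsilon_l/P_l)(\Gamma_l)_+$ and summing over $l$ gives $\hat y^k$. ∎

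**Lemma 3.5.** The PALM-IPR sequence for (7) and (12) satisfies $|\xi^k-\hat\xi^k|=\mathcal O(\delta^4)$ for $1\le k\le t$.

**Proof.** The sequence $f_l^k$ vanishes for $t-k\ge P_l$. The frequencies of clock $l$ and its input are $\mathcal O(1/P_l)$, so $\hat S_l^k$ changes by $\mathcal O(1/P_l)$ per step. By (13) and Lemma 3.4(a), each sequence $v_l^k$ has total variation $\mathcal O(1)$. Hence the maximum and total variation of $f_l^k$ are $\mathcal O(1/P_l)=\mathcal O(\delta^{52})$.

Let $\tilde w^k,\tilde\xi^k$ solve the linear equations (8) from $w^0$ with input $\hat y^k$. The error term in (9) is $\mathcal O(\delta^{29})$, and on the clocks the main term is $\hat\xi^k$.

On a carrier, write $2\operatorname{Re}\zeta^{k-j}=\zeta^{k-j}+\bar\zeta^{k-j}$. The unforced output and the first summand give $\hat\xi^k$. The second contributes a term of modulus

$$\kappa\Big|\sum_{j<k}|\zeta_l|^{k-j}\big(f_l^j-f_{l-1}^j/h_{l-1}\big)e^{2\mathrm i\omega_lj}\Big|=\mathcal O(\delta^{52}/\omega_l)=\mathcal O(\delta^{20}),$$

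by summation by parts. Since also $\sqrt t|\hat y^k|=\mathcal O(\delta^{20})$, the defect $\rho^k=\hat\xi^k+\sqrt t\,\hat y^k-\tilde\xi^k$ is $\mathcal O(\delta^{20})$.

We have $\xi^k-\sqrt t\,y^k\in\partial\psi_0^*(y^k)$ by (12), and $\hat\xi^k\in\partial\psi_0^*(\hat y^k)$ by Lemma 3.4(c). Monotonicity gives

$$(\xi^k-\tilde\xi^k)^\top(y^k-\hat y^k)\ge\sqrt t|y^k-\hat y^k|^2+(\rho^k)^\top(y^k-\hat y^k)\ge-\frac{|\rho^k|^2}{4\sqrt t}.$$

Apply (5) to $w^k-\tilde w^k$ and sum. This yields $\|w^k-\tilde w^k\|^2=\mathcal O(\sqrt t\,\delta^{40})=\mathcal O(\delta^8)$. The first equation of (8) then gives $|\xi^k-\tilde\xi^k|=\mathcal O(\delta^4)$. ∎

**Theorem 3.2.** Under Assumptions 1.1–1.3, for each $m\ge2$ there is $c_m>0$ such that

$$W_m(t)\ge c_m\,t^{-1/2-2^{-m/20}}\qquad(t\ge1).$$

**Proof.** In the construction above, take

$$\Phi^k=S_*^k+\sum_{l=L}^J\operatorname{Re}u_l^k,\qquad s_*=\pi/\omega_{J+1}=\pi K^2\delta^3\sqrt t.$$

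Then $\Phi^t=64+o(1)$. We check the hypothesis of Lemma 3.2 in two ranges.

First let $\pi/\nu\le s<t$. The carriers occurring in $\Phi$ have size $\mathcal O(R_L)=\mathcal O(\delta)$. Damping changes the final clock by $\mathcal O(\nu^2t)=\mathcal O(\delta)$. Lemma 3.3 gives, for large $K$,

$$\Phi^t-\Phi^{t-s}\ge2\delta(\pi K)^{2/63}-\mathcal O(\delta)\ge\delta.$$

Next let $s_*\le s\le\pi/\nu=\mathcal O(\delta^{-33})$. Each $v_l^k$ changes by $\mathcal O(\delta^{52})$ per step, and damping changes the final clock by $\mathcal O(\nu)$. By Lemma 3.5,

$$\Phi^t-\Phi^{t-s}\ge(1-\cos\nu s)+\sum_{l=L}^Jv_l^t(1-\cos\omega_ls)-\mathcal O(\delta^4).$$

Our parameters satisfy

$$(\nu/\omega_L)^2=\delta^3,\qquad R_l(\omega_l/\omega_{l+1})^2=\delta^3\quad(L\le l\le J).$$

By Lemmas 3.3 and 3.4(b), $\Phi^t-\Phi^{t-s}=\Omega(\delta^3)$.

Lemma 3.2 now gives

$$W_{20L+66}(\lfloor t/2\rfloor)=\Omega(\delta^3/s_*)=\Omega(K^{-2}t^{-1/2})=\Omega\big(t^{-1/2-2^{-L-5}}\big).$$

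Consecutive horizons $t=K^{64N}$ have bounded ratios, so monotonicity extends the bound to all $t$. For $m\ge86$, take $L=\lfloor(m-66)/20\rfloor$, for which $L+5\ge m/20$. For $2\le m\le85$, we have $1/(2m)\le2^{-m/20}$, and Theorem 3.1(ii) applies. ∎

## 4 Convergence rate

We now show that no fixed number of constraints allows the order $t^{-1/2}$. A gap of nearly that order would force the trajectory to bend on many separated time scales. Different scales give almost orthogonal directions, and $m$ constraints leave room for at most $2m$ of them.

In this section $\|w^0\|\le1$, constants may depend on $m$, and $\mu=3m+1$.

**Lemma 4.1.** Consider finitely many vectors $u_l=\sum_j\alpha_{lj}F^j$, each a finite sum. Let $\bar x_l$ be the $x$-part of $u_l$, and put $\bar g_l=\sum_j\alpha_{lj}g^{j+1}$. Then the matrix with entries

$$\langle u_l,u_{l'}\rangle-\bar g_l^\top\bar x_{l'}\tag{14}$$

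has rank at most $2m$.

**Proof.** By (4), $\bar x_l-\bar g_l$ lies in the range of $A^\top$. For fixed $l$, (14) is therefore a linear function of $A\bar x_{l'}$ and the $\lambda$-part of $u_{l'}$. ∎

**Lemma 4.2.** For integers $p,q,t\ge1$ and $j\ge t/2$,

$$\|w^j\|-\|w^{j+q}\|+\ell_p(j)-\ell_p(j+q)\le C(q/t)^{1/(2\mu)}.$$

**Proof.** Put $\epsilon=C_1(q/t)^{1/(2\mu)}$ with $C_1$ large. The left side is at most $3$, so we may assume $\epsilon<1$. Let $Q=\lceil(9/\epsilon)^{2m}\rceil$. Since $2\mu=6m+2$, increasing $C_1$ makes $Q^3q/t$ an arbitrarily small multiple of $\epsilon^2$. In particular, $Qq\le t/4$.

Choose $i$ uniformly in $\{1,\dots,\lfloor t/4\rfloor\}$ and put $u_l=w^i-w^{i+lq}$ for $1\le l\le Q$. Each $|\bar g_l^\top\bar x_{l'}|$ is bounded by a sum of at most $2Qq$ terms $e(i+s,i+s')$ with fixed offsets $s,s'$. By Proposition 2.2(d), each term has mean $\mathcal O(1/t)$. Hence some $i$ satisfies

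$$\sum_{l,l'}|\bar g_l^\top\bar x_{l'}|\le\epsilon^2/16.$$

By Lemma 4.1, the $(2m+1)$-st largest eigenvalue of the Gram matrix of the $u_l$ is at most $\epsilon^2/16$. So all $u_l$ lie within $\epsilon/4$ of a subspace of dimension at most $2m$. Their projections have norm at most $2$, and $Q>(1+8/\epsilon)^{2m}$. Comparing volumes shows that two projections are within $\epsilon/2$ of each other.

Thus $\ell_{q'}(j_0)\le\epsilon$ for some $q'\ge q$ and $j_0\le t/2$. By Proposition 2.2(a), $\ell_{q'}(j)\le\epsilon$ for every $j\ge t/2$. The triangle inequality gives

$$\|w^j\|-\|w^{j+q'}\|\le\epsilon,\qquad\ell_p(j)-\ell_p(j+q')\le2\epsilon.$$

Monotonicity allows us to replace $q'$ by $q$. ∎

The next lemma says that an almost straight trajectory has a small gap.

**Lemma 4.3.** Let $\tau\ge2$ be even, $v=\|F^t\|$ and $b_\tau=v-\ell_\tau(t)/\tau\ge0$. Then

$$\langle F^t,w^t\rangle\le2\sqrt{b_\tau v}+\frac4\tau\big(\|w^t\|-\|w^{t+\tau}\|\big)+\frac{\tau v^2}2.$$

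**Proof.** If $v\le4b_\tau$, the first term suffices. Otherwise, write $\ell_s=\ell_s(t)$. Its increments in $s$ are at most $v$, so

$$\tau v/4\le\ell_s\le\tau v\quad(\tau/2\le s\le\tau),\qquad\ell_\tau-\ell_{\tau/2}\ge\frac\tau2(v-2b_\tau).$$

Choose $s\in(\tau/2,\tau]$ with $\ell_s-\ell_{s-1}\ge v-2b_\tau$, and put $u=(w^t-w^{t+s})/\ell_s$. By Proposition 2.2(a),

$$\langle F^t,u\rangle=\ell_s-\langle w^{t+1}-w^{t+s},u\rangle\ge\ell_s-\ell_{s-1}\ge v-2b_\tau.$$

Therefore $\|F^t-vu\|^2\le4b_\tau v$. Moreover,

$$\langle u,w^t\rangle=\frac{\|w^t\|^2-\|w^{t+s}\|^2+\ell_s^2}{2\ell_s}\le\frac{\|w^t\|-\|w^{t+\tau}\|}{\ell_s}+\frac{\ell_s}2.$$

Combining these two estimates with the bounds on $\ell_s$ proves the lemma. ∎

**Theorem 4.1.** Under Assumptions 1.1–1.3, for each $m\ge1$ there is $C_m$ such that

$$W_m(t)\le C_m\,t^{-1/2-\epsilon_m}\qquad(t\ge1),\qquad\epsilon_m=\frac1{48(3m+1)^{2m+1}}.$$

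**Proof.** Define

$$n_0=1,\qquad n_l'=\mu(n_l+3)+3,\qquad n_{l+1}=n_l'+5,\qquad N=n_{2m}'.$$

Since $n_{l+1}+7\le\mu(n_l+7)$, we have $N\le8\mu^{2m+1}$. By (6), we may assume that $t$ is large. Put $K=t^{1/(6N)}\ge t^{\epsilon_m}$.

For $0\le l\le2m$, let $\tau_l$ and $\sigma_l$ be the largest powers of two not exceeding $\sqrt tK^{-n_l}$ and $\sqrt tK^{-n_l'}$, respectively. Put $q_l=\lfloor tK^{-2\mu(n_l+3)}\rfloor$. Then $2\le\sigma_l\le\tau_l\le q_l\le t/2$, and

$$\frac{(q_l/t)^{1/(2\mu)}}{\tau_l}\le\frac C{K^3\sqrt t},\qquad\frac{\sigma_l^2}{q_l}\le\frac C{K^6},\qquad\frac{\tau_{l'}}{\sigma_l}\le\frac C{K^5}\ \ (l'>l),\qquad\frac1{q_{2m}\sigma_{2m}}\le\frac C{K^6t}.\tag{15}$$

We claim that

$$b_{\tau_l}\le K^{-2}t^{-1/2}\qquad\text{for some }l.\tag{16}$$

Given (16), Lemmas 4.2 and 4.3, together with $v\le Ct^{-1/2}$, yield $\langle F^t,w^t\rangle\le CK^{-1}t^{-1/2}$. The theorem then follows from Proposition 2.2(c).

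Suppose that (16) fails. Choose independent uniform integers $j_l\in(t-q_l,t]$ and define

$$V_p(j)=\frac{w^j-w^{j+p}}p,\qquad U_l(j)=V_{\sigma_l}(j)-V_{\tau_l}(j),\qquad u_l=U_l(j_l).$$

We estimate the matrix (14) for these $2m+1$ vectors.

*Diagonal entries.* We have $\|F^{j_l}\|\ge v$. Lemma 4.2 and (15) give

$$\|V_{\tau_l}(j_l)\|\le v-b_{\tau_l}+CK^{-3}t^{-1/2}.$$

By the Cauchy–Schwarz inequality and Proposition 2.2(b),

$$\mathbb E\|V_{\sigma_l}(j_l)-F^{j_l}\|^2\le\sigma_l\sum_{0\le s<\sigma_l}\mathbb E\|F^{j_l+s}-F^{j_l+s+1}\|^2\le\frac{C\sigma_l^2}{tq_l}\le\frac C{K^6t}.$$

Hence $\|u_l\|^2\ge1/(4K^4t)$ with probability $1-\mathcal O(K^{-2})$.

*Correction terms.* For fixed offsets $s,s'\ge0$, Proposition 2.2(d) gives

$$\mathbb E\,e(j_l+s,j_{l'}+s')\le14/q_{2m}.\tag{17}$$

Indeed, for $l=l'$ we average $q_l$ terms on one diagonal. For $l\ne l'$ we average $q_lq_{l'}$ terms on at most $q_l+q_{l'}$ diagonals.

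The absolute values of the coefficients of the $g^j$ in $\bar g_l$ sum to at most $2$. Those of the $x^j$ in $\bar x_{l'}$ sum to at most $4/\sigma_{l'}$. By (15) and (17),

$$\mathbb E|\bar g_l^\top\bar x_{l'}|\le C/(K^6t).$$

*Off-diagonal inner products.* Let $l<l'$, and write $j=j_l$, $j'=j_{l'}$ and $V=V_{\sigma_{l'}}$. Since $\sigma_{l'}$ divides $\tau_{l'}$, the vector $u_{l'}$ is an average of vectors $V(j')-V(j'+s)$ with $0\le s<\tau_{l'}$. For each such $s$,

$$\begin{aligned}\langle U_l(j),V(j')-V(j'+s)\rangle={}&\big[\langle U_l(j),V(j')\rangle-\langle U_l(j+s),V(j'+s)\rangle\big]\\&+\langle U_l(j+s)-U_l(j),V(j'+s)\rangle.\end{aligned}$$

All steps involved have length $\mathcal O(t^{-1/2})$. So the last term has modulus at most $Cs/(\sigma_lt)\le C/(K^5t)$.

For the bracket, polarization expresses the inner product of two chords through the four squared distances between their endpoints. Shifting all indices by $s$ changes each squared distance by at most a sum of $s$ terms of the type in (17). The mean modulus of the bracket is therefore at most

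$$\frac{Cs}{\sigma_l\sigma_{l'}q_{2m}}\le\frac C{K^6t}.$$

By Markov's inequality, for large $t$ there is a choice of the $j_l$ for which all diagonal entries of (14) exceed $1/(5K^4t)$, while all other entries have modulus at most $1/(K^{9/2}t)$. This matrix is strictly diagonally dominant, so its rank is $2m+1$. That contradicts Lemma 4.1 and proves (16). ∎

**Remark 4.1.** There is no such improvement for the feasibility residual. Take $\psi=0$ and one oscillator of frequency $t^{-1/2}$, and choose the initial state so that $(\lambda^t,z^t)=(0,1)$. The proof of Lemma 3.1 gives $\|w^0\|=\mathcal O(1)$, while $|Ax^t|=d=\Theta(t^{-1/2})$. For this residual, the exponent $1/2$ is already reached with one constraint.

## 5 Conclusions

Averaging cannot be removed from the $\mathcal O(1/t)$ bound for criterion (3), for any parameters satisfying Assumption 1.3. The bound fails for linear programs with two constraints, and $\mathcal O(\log t)$ constraints give the exact worst-case order $t^{-1/2}$.

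For fixed $m$, the optimal exponent is strictly larger than $1/2$. As $m\to\infty$, the excess lies between $e^{-\mathcal O(m\log m)}$ and $e^{-\Omega(m)}$. We have not determined its exact value, nor whether the last iterate has an $\mathcal O(1/t)$ rate when $m=1$.

## References

[1] S. Banert, M. Upadhyaya, P. Giselsson, The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998, 2023.

[2] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610, 2026.

[3] C.M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, J. Funct. Anal., 13, 97–106, 1973.

[4] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 115–163, 2016.

[5] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, Conference on Learning Theory, 2020.

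[6] G. Gu, J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim., 30, 1905–1921, 2020.

[7] B.S. He, F. Ma, X.M. Yuan, Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, IMA J. Numer. Anal., 40, 1188–1216, 2020.

[8] B.S. He, X.M. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, Numer. Math., 130, 567–577, 2015.

[9] Z.C. Lin, R.S. Liu, H. Li, Linearized alternating direction method with parallel splitting and adaptive penalty for separable convex programs in machine learning, Machine Learning, 99, 287–325, 2015.

[10] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program., 185, 1–35, 2021.

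[11] S. Zhou, The proximal augmented Lagrangian method with indefinite proximal regularization and its application in image restoration, Advanced Modeling and Optimization, 19(2), 2017.
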